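\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Optimal approximation of smooth and sparse functions by sigmoidal nets with three hidden layers and weights $0,\pm1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep nets with three hidden layers and $n$ real parameters of polynomial size are known to approximate $r$-smooth functions of $d$ variables at the rate $n^{-r/d}$. We prove that, for the usual sigmoidal activations, the parameters can be restricted to $\{-1,0,1\}$ and the rate can be improved at the same time. For every $r>0$ and $d\ge3$, such nets with three hidden layers and $n$ nonzero parameters have uniform error of exact order $(n\log n)^{-r/d}$. No fixed depth and no polynomial bound on real parameters gives a better order. If zero parameters are counted too, the exact order is $n^{-r/d}$ for all $d\ge2$, so the nets use the least possible number of bits up to a constant factor. We also find the exact order for spatially sparse functions. Neither rate is possible with two hidden layers or in dimension one.
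\end{abstract}

\begin{keyword}
Approximation theory, deep neural networks, ternary weights, saturation, sparse approximation.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The cost of a neural network depends on its depth, on the number of its parameters, and on their size and precision. A basic task of approximation theory is to decide how much of each resource a prescribed accuracy requires.

For $r$-smooth functions of $d$ variables, Mhaskar \cite{Mhaskar} obtained the rate $n^{-r/d}$ with one hidden layer of $n$ neurons, but with very large coefficients. Building on localized approximation \cite{Chui1994,Lin} and product gates \cite{Chui2019}, Liu \cite[Theorem 2.1 and Corollary 2.2]{Liu} obtained this rate with three hidden layers and $n$ parameters bounded by a polynomial in $n$. That result has no saturation: one depth serves every $r$. It was also extended there to spatially sparse functions.

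In constructions of this kind, the Taylor coefficients of the target are stored in real weights, and multiplication is carried out by difference quotients with large coefficients. Recent work reduces these demands at the price of more layers and other activations. Nagler \cite{Nagler} reached the rate $(n\log n)^{-r/d}$ with ReLU nets whose parameters are real numbers in $[-1,1]$ and whose depth depends on $r$ and $d$. Li, Shen, Yang and Zhang \cite{LSYZ} reached $n^{-r/d}$ with parameters in $\{-1,0,1\}$, for $r\le1$ and in $L^p$ with $p<\infty$. They use a specially designed activation and $13+\lceil3pr\rceil$ hidden layers.

In this paper we keep the three hidden layers of \cite{Liu}, use one standard sigmoid throughout, and allow only the parameters $-1,0,1$. For $d\ge3$ we obtain the sharp uniform rate $(n\log n)^{-r/d}$ in the number $n$ of nonzero parameters, again without saturation. Our main tools are a gate of arbitrarily high order with output weights $\pm1$, a localized approximation that treats many B-splines at once, and Lupanov's partition of a set into Cartesian products \cite{Lupanov}.

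\section{Main results}

Let $I^d=[0,1]^d$. A net with $L$ hidden layers of widths $d_1,\dots,d_L$ is a function
\[
H(x)=a\cdot h_L(x),\qquad h_l(x)=\sigma(W_lh_{l-1}(x)+b_l),\qquad h_0(x)=x,
\]
where $\sigma$ acts on each coordinate. Its parameters are the entries of $a$, $W_l$ and $b_l$. With $d_0=d$, their total number is $\sum_{l=1}^L(d_ld_{l-1}+d_l)+d_L$. The net is \emph{ternary} if they all lie in $\{-1,0,1\}$. We use three classes, each understood to contain the zero function.
\begin{itemize}
\item $\mathcal T_n^{\rm all}$: ternary nets with three hidden layers and at most $n$ parameters in total.
\item $\mathcal T_n$: ternary nets with three hidden layers and at most $n$ nonzero parameters.
\item $\mathcal H_{L,n,B}$: nets with at most $L$ hidden layers and real parameters in $[-B,B]$, at most $n$ of which are nonzero.
\end{itemize}
The positions of the nonzero parameters may depend on the target. For a class $\mathcal F$ of targets, put
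\[
\mathcal E(\mathcal F,\mathcal H)=\sup_{f\in\mathcal F}\inf_{H\in\mathcal H}\max_{x\in I^d}|f(x)-H(x)|.
\]

\subsection{Approximation of smooth functions by ternary nets}

Let $c_0>0$ and $r=k+\gamma$, where $k\in\mathbb N_0$ and $0<\gamma\le1$. The class $\Lip(r,c_0)$ consists of all $f\in C^k(I^d)$ with $|\partial^\alpha f|\le c_0$ for $|\alpha|\le k$ and
\[
|\partial^\alpha f(x)-\partial^\alpha f(z)|\le c_0\|x-z\|^\gamma,\qquad |\alpha|=k,\quad x,z\in I^d.
\]

\noindent\textbf{Assumption 1.} The derivative $\sigma'$ is a positive Schwartz function, and
\begin{equation}\label{tail}
\lim_{t\to+\infty}\frac{\log\sigma'(t+u)}{\log\sigma'(t)}=1\quad\text{uniformly for }u\in[0,1].
\end{equation}

This asks for more regularity than \cite{Liu} does, but it holds for all three sigmoidal examples given there: the logistic function, $(1+\tanh t)/2$, and the Gompertz functions $\exp(-ae^{-bt})$ with $a,b>0$. It also holds for $\tanh$ and for the normal distribution function.

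In the statements below, $c$ and $C$ are positive constants depending only on $d,r,c_0,\sigma$ and, where they occur, on $L,\theta,\delta,T$.

\begin{theorem}\label{main}
Let $r>0$ and $n\ge3$, and let Assumption 1 hold.

(i) If $d\ge2$, then
\[
c\,n^{-r/d}\le\mathcal E(\Lip(r,c_0),\mathcal T_n^{\rm all})\le C\,n^{-r/d}.
\]

(ii) If $d\ge3$, then for all $L\ge3$ and $\theta\ge0$,
\[
\frac{c}{(n\log n)^{r/d}}\le\mathcal E(\Lip(r,c_0),\mathcal H_{L,n,n^\theta})
\le\mathcal E(\Lip(r,c_0),\mathcal T_n)\le\frac{C}{(n\log n)^{r/d}}.
\]
\end{theorem}

The proof is in Section 4. Solving for $n$ gives the following form.

\begin{corollary}
Under Assumption 1, every $f\in\Lip(r,c_0)$ can be approximated within $\eta\in(0,1/2)$ by a ternary net with three hidden layers. For $d\ge2$, a total of $C\eta^{-d/r}$ parameters suffices. For $d\ge3$, the net can instead be chosen with at most $C\eta^{-d/r}/\log(1/\eta)$ nonzero parameters.
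\end{corollary}

The metric entropy of $\Lip(r,c_0)$ has order $\eta^{-d/r}$ \cite{KT}, so the parameter list in part (i) is a code of optimal order of length. Part (ii) shows that the rate of \cite{Liu} is not the best one for polynomially bounded parameters, and that the best one needs only three parameter values. In both parts the first two hidden layers do not depend on $f$. If $\sigma(0)\ne0$, all biases are zero and the net is simply a signed graph.

Neither the third hidden layer nor the condition $d\ge2$ can be dropped, even if all real parameters in $[-1,1]$ are allowed.

\begin{proposition}\label{necessary}
Let $\delta>0$ and $n\ge3$, and let Assumption 1 hold.

(i) For $d\ge1$ and $1\le B\le n$,
\[
\mathcal E(\Lip(r,c_0),\mathcal H_{2,n,B})\ge c\,(nB^{d+2})^{-r/(d+1)}n^{-\delta}.
\]

(ii) For $d=1$, we have $\mathcal E(\Lip(r,c_0),\mathcal H_{3,n,1})\ge c\,n^{-3r/4-\delta}$.
\end{proposition}

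We do not know whether the upper bound in Theorem \ref{main}(ii) holds for $d=2$.

\subsection{Sparse approximation for ternary nets}

Divide $I^d$ into $N^d$ closed cubes of side $1/N$. As in \cite{Lin,Liu}, sparseness is measured by the number $s\ge1$ of cubes that carry the target. Write $\rho=s/N^d$.

\medskip
\noindent\textbf{Assumption 2.} The function $f\in\Lip(r,c_0)$ vanishes outside a union $S$ of $s$ of these cubes. We denote the class of such $f$ by $\Lip(N,s,r,c_0)$.

\begin{theorem}\label{sparse}
Let $d\ge3$, $n\ge3$ and $T>0$. Put
\[
\lambda_n=\begin{cases}(n\log n/\rho)^{1/d},& n\ge\max\{N,1/\rho\}^{2d},\\
(n\log n)^{1/d},&\text{otherwise.}\end{cases}
\]
Under Assumptions 1 and 2, there is $H\in\mathcal T_n$ such that
\begin{equation}\label{pointwise}
|f(x)-H(x)|\le C\lambda_n^{-r}\bigl(1+\lambda_n\dist(x,S)\bigr)^{-T},\qquad x\in I^d.
\end{equation}
If $n\ge\max\{N,1/\rho\}^{2d}$, then also
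\[
\mathcal E(\Lip(N,s,r,c_0),\mathcal H_{L,n,n^\theta})\ge c\lambda_n^{-r}
\]
for all $L\ge3$ and $\theta\ge0$. The constants do not depend on $N$ or $s$.
\end{theorem}

Thus, for large $n$, sparseness improves the order by exactly the factor $\rho^{r/d}$. Since $T$ is arbitrary, \eqref{pointwise} also makes $|H(x)|$ decay like any prescribed negative power of $n$ when $\dist(x,S)\ge n^{-1/d+\delta}$. The corresponding estimate in \cite{Liu} excludes a slightly thinner neighbourhood of $S$, of width of order $n^{-1/d}$, but its bound on the weights grows with the prescribed power.

\section{Related work}

Several authors obtained the rate $n^{-r/d}$ with smooth activations and fixed depth. Langer \cite{Langer} treated fully connected logistic nets, and De Ryck, Lanthaler and Mishra \cite{DLM} treated sparsely connected tanh nets with two hidden layers. Y.~Liu, Wang, Wu and Zhang \cite{LWWZ} proved a uniform estimate for fully connected nets with six hidden layers. G\"uhring and Raslan \cite{GR} showed that $O(\log n)$ bits per weight are enough. All these papers let the weights grow polynomially. Theorem \ref{main} bounds both their size and their precision by absolute constants.

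A logarithmic gain was found by Yarotsky \cite{Yarotsky} for ReLU nets and univariate Lipschitz functions, by reusing local patterns. Shen, Yang and Zhang \cite{SYZ} obtained it for $r\le1$ in every dimension, and Nagler \cite{Nagler} for all $r$. Nagler's theorem includes $d=1,2$ and counts all parameters. With that count a logarithmic gain is impossible for ternary nets, by Theorem \ref{main}(i). On the other hand, ReLU nets of a given depth saturate \cite{Yarotsky,LWWZ}, whereas three hidden layers serve here for every $r$.

Finite sets of weights were studied by Beknazaryan \cite{Bek} and by G\"unt\"urk and Li \cite{GL}, with a depth that grows with the accuracy. The closest result at fixed depth is that of \cite{LSYZ}, described in the introduction. We know of no earlier optimal rate for a standard sigmoid with fixed depth and a fixed finite set of parameters.

Several ingredients of our proof are classical. Generating trigonometric functions from translates of the activation goes back to Mhaskar and Micchelli \cite{MM}. Giving more bits to coarser levels of a multiscale expansion is standard in entropy estimates; see \cite{CDDD}. The partition that saves the logarithm is Lupanov's \cite{Lupanov}, and the lower bounds in Theorems \ref{main} and \ref{sparse} use the usual covering argument. The new step is Proposition \ref{box}, which together with Lemma \ref{constants} allows these tools to be used in three ternary layers.

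\section{Proofs}

Assumption 1 is in force throughout. Choose $b_*\in\{0,1\}$ with $\sigma(b_*)\ne0$, taking $b_*=0$ if possible, and put
\[
\beta=|\sigma(b_*)|,\qquad\kappa=\int_\R\sigma',\qquad
\bar\sigma(t)=\frac{\sigma(\beta t)-\sigma(-\infty)}{\kappa}.
\]
Then $\bar\sigma$ is an increasing diffeomorphism of $\R$ onto $(0,1)$. Fix $T>0$ and set
\begin{equation}\label{choices}
\eps=\frac1{4(3d+5)},\qquad q=\Bigl\lceil T+d+\frac{r+T+1}{\eps}\Bigr\rceil,\qquad m=q+3d+2.
\end{equation}
Let $\varphi\in C^{m-2}(\R)$ be the cardinal B-spline of order $m$, supported on $[0,m]$, and let $\Phi(t)=\prod_{i=1}^d\varphi(t_i)$.

\subsection{Localized approximation for ternary nets}

The first lemma will replace real biases by connections to constant neurons.

\begin{lemma}\label{constants}
Fix $K>0$. For all $\lambda\ge2$ and $b\in\R$ there are integers $z_l$ with
\[
\Bigl|b-\sum_{0\le l\le C\lambda^\eps}z_l\,\sigma(l\beta)\Bigr|\le\lambda^{-K},\qquad
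\sum_l|z_l|\le C(|b|+\lambda^\eps),
\]
where $C$ may depend on $K$.
\end{lemma}

\begin{proof}
Put $\tau_l=\sigma((l+1)\beta)-\sigma(l\beta)>0$, and let $l_*\ge0$ be the first index with $\tau_{l_*}\le\lambda^{-K}$. Rapid decay of $\sigma'$ gives $l_*\le C\lambda^{\eps/2}$. By the mean value theorem and \eqref{tail}, $\log\tau_{l+1}/\log\tau_l\to1$. Hence
\[
\tau_l/\tau_{l+1}\le C\tau_l^{-\eps/(2K)}\le C\lambda^{\eps/2},\qquad l<l_*.
\]
Divide $|b|$ by $\tau_0$ with remainder, divide the remainder by $\tau_1$, and continue up to $\tau_{l_*}$. The first integer quotient is at most $|b|/\tau_0$, each later one is at most $C\lambda^{\eps/2}$, and the last remainder is below $\lambda^{-K}$. Writing each $\tau_l$ as a difference of two values of $\sigma$ proves the lemma.
\end{proof}

The next lemma moves all real coefficients of a gate into its biases. It is essential that the error is proportional to the amplitude $\zeta$ while the size of the gate does not depend on $\zeta$.

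\begin{lemma}\label{gate}
Fix a real function $G\in C^{m-2}(\R^{2d})$ and $C_0>0$. For every integer $A\ge1$ and every $\zeta\in[-C_0,C_0]$ there is a sum $\Psi(u)$ of at most $CA^{2d+3}$ terms
\[
\pm\sigma(w\cdot u+b),\qquad w\in\Z^{2d},\quad\|w\|_\infty\le A,\quad|b|\le CA,
\]
such that $\|\Psi-\zeta G\|_{C^d([0,\kappa]^{2d})}\le C|\zeta|A^{-q}$. Here $C$ may depend on $G$ and $C_0$.
\end{lemma}

\begin{proof}
Step 1. Write $\widehat{\sigma'}(\xi)=\int\sigma'(t)e^{-\mathrm i\xi t}\,dt$. Fix $\xi\in(0,1)$ so small that $\widehat{\sigma'}(\xi)\ne0$ and $2\pi/\xi>\kappa$. Change $G$ outside $[0,\kappa]^{2d}$ into a $C^{m-2}$ function of period $2\pi/\xi$ in each variable. The coefficient of $e^{\mathrm i\xi w\cdot u}$ in its Fourier series is $O((1+\|w\|)^{2-m})$. Keeping only $\|w\|_\infty\le A$ therefore causes an error $O(A^{3d+2-m})=O(A^{-q})$ in $C^d$.

Poisson summation gives
\[
\frac1A\sum_{l\in\Z}e^{-\mathrm i\xi l/A}\sigma'(t+l/A)
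=\sum_{l\in\Z}\widehat{\sigma'}(\xi+2\pi Al)\,e^{\mathrm i(\xi+2\pi Al)t}.
\]
Let $|t|\le2d\kappa A$. Discard the terms with $l\ne0$ on the right and those with $|l|>(2d\kappa+1)A^2$ on the left. Since $\sigma'$ is a Schwartz function, the discarded sums and their first $d$ derivatives are $O(A^{-p})$ for every fixed $p$. Now divide by $\widehat{\sigma'}(\xi)$, put $t=w\cdot u$, insert the result into the truncated Fourier series, and take real parts. We obtain
\begin{equation}\label{realgate}
\Bigl\|G-\sum_{w,l}a_{w,l}\,\sigma'(w\cdot u+l/A)\Bigr\|_{C^d([0,\kappa]^{2d})}\le CA^{-q},
\end{equation}
with at most $CA^{2d+2}$ real coefficients, all bounded by $C$.

Step 2. Let $p=q+3d+3$. Solving a Vandermonde system over $\mathbb Q$ and clearing denominators gives integers $z_0,\dots,z_{p-1}$ and $Z\ge1$ such that $\sum_iz_ii^e$ equals $Z$ for $e=1$ and vanishes for the other $e\in\{0,\dots,p-1\}$. All derivatives of $\sigma$ are bounded, so Taylor's formula yields
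\begin{equation}\label{difference}
A\sum_{i=0}^{p-1}z_i\,\sigma\Bigl(t+\frac{ia}{ZA}\Bigr)=a\,\sigma'(t)+O(|a|^pA^{1-p})
\end{equation}
in $C^d(\R)$. The left side is a sum of $O(A)$ translates of $\sigma$ with coefficients $\pm1$. Multiply \eqref{realgate} by $\zeta$ and apply \eqref{difference} to each term, with $a=\zeta a_{w,l}$. Each derivative in $u$ costs a factor of at most $A$. The additional error in $C^d$ is thus at most $CA^{2d+2}A^d|\zeta|A^{1-p}=C|\zeta|A^{-q}$.
\end{proof}

We next recover a sum of well separated B-splines from two signed sums of sigmoids. Let $g=\varphi\circ\bar\sigma^{-1}$ on $(0,1)$. Its support is a compact subset of $(0,1)$, so its extension by zero lies in $C^{m-2}(\R)$. For an integer $A\ge2m$ and a finite set $E\subset\Z$ contained in one residue class modulo $8A$, define
\begin{align*}
U_E(t)&=\sum_{\nu\in E}\bigl[\bar\sigma(t-\nu)-\bar\sigma(t-\nu-3A)\bigr],\\
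V_E(t)&=\sum_{\nu\in E}\bigl[\bar\sigma(t-\nu+A)-\bar\sigma(t-\nu-A)\bigr],\\
\varphi_E(t)&=\sum_{\nu\in E}\varphi(t-\nu),\qquad
\omega_E(t)=\sum_{\nu\in E}\bigl(1+|t-\nu|/A\bigr)^{-q}.
\end{align*}

\begin{lemma}\label{local}
The functions $U_E$ and $V_E$ take values in $[0,1]$, and on $\R$,
\[
\varphi_E+V_E\le C\omega_E,\qquad|g(U_E)V_E-\varphi_E|\le CA^{-q}\omega_E.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the probability measure with distribution function $\bar\sigma$. It satisfies $\mu\{|u|\ge\tau\}\le C\tau^{-q}$. The numbers $U_E(t)$ and $V_E(t)$ are the measures of the disjoint unions
\[
\bigcup_{\nu\in E}(t-\nu-3A,\,t-\nu]\quad\text{and}\quad\bigcup_{\nu\in E}(t-\nu-A,\,t-\nu+A],
\]
so they lie in $[0,1]$.

Suppose that $|t-\nu_0|\le2A$ for some $\nu_0\in E$. Then $\omega_E(t)\ge3^{-q}$ and $\varphi_E(t)=\varphi(t-\nu_0)$. The intervals with $\nu\ne\nu_0$ miss $(-A,A)$, and $t-\nu_0-3A\le-A$. Hence $U_E(t)=\bar\sigma(t-\nu_0)+O(A^{-q})$. As $g$ is Lipschitz, $g(U_E(t))=\varphi_E(t)+O(A^{-q})$. If $\varphi_E(t)\ne0$, then $0<t-\nu_0<A/2$ and so $V_E(t)=1-O(A^{-q})$. Both estimates follow.

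Otherwise $|t-\nu|>2A$ for all $\nu\in E$. Then $\varphi_E(t)=0$ and $V_E(t)\le C\sum_{\nu\in E}|t-\nu|^{-q}\le CA^{-q}\omega_E(t)$, which again gives both estimates.
\end{proof}

A \emph{box} is a product $R=E_1\times\dots\times E_d$ of nonempty finite subsets of $\Z$, not necessarily intervals. Its \emph{length} is $\mathrm{len}(R)=\sum_i|E_i|$. The following proposition approximates a sum of $\prod_i|E_i|$ B-splines at a cost proportional to $\mathrm{len}(R)$. Put $\Omega_A(t)=\prod_i(1+|t_i|/A)^{-q}$.

\begin{proposition}\label{box}
Fix $C_0>0$. Let $A\ge2m$ be an integer, let $|\zeta|\le C_0$, and let $R$ be a box in which each $E_i$ lies in one residue class modulo $8A$. There is a sum $\Psi_R(t)$ of at most $CA^{2d+3}$ terms $\pm\sigma(X(t)+b)$, with $|b|\le CA$, such that
\begin{equation}\label{boxerror}
\Bigl|\Psi_R(t)-\zeta\sum_{\nu\in R}\Phi(t-\nu)\Bigr|\le C|\zeta|A^{-q}\sum_{\nu\in R}\Omega_A(t-\nu),\qquad t\in\R^d.
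\end{equation}
Each $X$ is a combination, with integer coefficients in $[-A,A]$, of the $4\,\mathrm{len}(R)$ functions
\[
\sigma(\beta(t_i-l)),\qquad l\in E_i+\{-A,0,A,3A\},\quad1\le i\le d.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{gate} to $G(u,v)=\prod_{i=1}^d\bigl[g(u_i/\kappa)\,v_i/\kappa\bigr]$, where $u,v\in\R^d$. To localize the error, form the mixed difference
\[
\Psi^*(u,v)=\sum_{e\in\{0,1\}^d}(-1)^{d-e_1-\dots-e_d}\,\Psi(u,e_1v_1,\dots,e_dv_d).
\]
This operation leaves $G$ unchanged. Hence $\Psi^*-\zeta G$ is the integral of $\partial_{v_1}\cdots\partial_{v_d}(\Psi-\zeta G)$ over $\prod_i[0,v_i]$, and
\[
|\Psi^*(u,v)-\zeta G(u,v)|\le C|\zeta|A^{-q}v_1\cdots v_d\quad\text{on }[0,\kappa]^{2d}.
\]
Define $\Psi_R$ by substituting $u_i=\kappa U_{E_i}(t_i)$ and $v_i=\kappa V_{E_i}(t_i)$ in $\Psi^*$. These $2d$ inputs are sums, with coefficients $\pm1$, of disjoint families of the listed functions. So $\Psi_R$ has the stated form.

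By Lemma \ref{local}, $v_1\cdots v_d\le C\prod_i\omega_{E_i}(t_i)$. Exchanging one factor at a time, the same lemma gives
\[
\Bigl|G(u,v)-\prod_i\varphi_{E_i}(t_i)\Bigr|\le CA^{-q}\prod_i\omega_{E_i}(t_i).
\]
Expanding the products yields \eqref{boxerror}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We work under Assumption 2, so that the construction also serves for Theorem \ref{sparse}. Theorem \ref{main} is the case $N=s=1$.

The first hidden layer will not approximate the identity. We instead absorb it into the change of variables
\[
y=\Theta(x)=\beta^{-1}(\sigma(x_1),\dots,\sigma(x_d)).
\]
This is a smooth diffeomorphism of $I^d$ onto a cube $Y$. Put $F=f\circ\Theta^{-1}$, $S'=\Theta(S)$ and $\Phi_{j,\nu}(y)=\Phi(2^jy-\nu)$, and let
\[
\Lambda_j=\{\nu\in\Z^d:\ \emptyset\ne Y\cap\operatorname{supp}\Phi_{j,\nu}\subset S'\}\subset[-C2^j,C2^j]^d.
\]

\begin{lemma}\label{digits}
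There is a constant $C_0$ with the following property. Let $J\ge1$ and $e_j=\lceil(r+1)(J-j)\rceil+1$. Then there are sets $\Gamma_{j,e}^\pm\subset\Lambda_j$ for which
\[
F_J=C_0\sum_{j=0}^J\sum_{e=1}^{e_j}2^{-jr-e}\Bigl(\sum_{\nu\in\Gamma_{j,e}^+}\Phi_{j,\nu}-\sum_{\nu\in\Gamma_{j,e}^-}\Phi_{j,\nu}\Bigr)
\]
satisfies $|F-F_J|\le C2^{-Jr}$ on $Y$ and $F_J=F=0$ on $Y\setminus S'$.
\end{lemma}

\begin{proof}
Extend $F$ to $\R^d$ so that the bounds defining $\Lip(r,C)$ hold there \cite[Ch.~VI]{Stein}. We use the tensor product form of the following facts \cite[Ch.~5]{DL}. For each $j$, the $\Phi_{j,\nu}$ form a nonnegative partition of unity, and their series include all polynomials of degree below $m$. Each $\Phi_{j-1,\nu}$ is a combination of B-splines of level $j$ supported inside its support. There are linear functionals $\pi_{j,\nu}$ dual to the $\Phi_{j,\nu}$ with $|\pi_{j,\nu}(h)|\le C\sup_{\operatorname{supp}\Phi_{j,\nu}}|h|$ for continuous $h$.

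By Taylor's formula, $\sum_\nu\pi_{j,\nu}(F)\Phi_{j,\nu}$ is within $C2^{-jr}$ of $F$ on $\R^d$. Delete the terms whose support meets $Y\setminus S'$, and call the result $M_j$. The set $Y\setminus S'$ is open in $Y$, so $F$ and its derivatives up to order $k$ vanish on it. The deleted coefficients are therefore $O(2^{-jr})$, and still $|F-M_j|\le C2^{-jr}$ on $\R^d$.

With $M_{-1}=0$, write $M_j-M_{j-1}=\sum_\nu a_{j,\nu}\Phi_{j,\nu}$. Applying $\pi_{j,\nu}$ gives $|a_{j,\nu}|<C_02^{-jr}$. Only indices in $\Lambda_j$ contribute on $Y$. Keep the first $e_j$ binary digits of $|a_{j,\nu}|/(C_02^{-jr})$, and let $\Gamma_{j,e}^\pm$ consist of the $\nu\in\Lambda_j$ with $\pm a_{j,\nu}>0$ and $e$-th digit $1$. The total rounding error is at most $C_0\sum_j2^{-jr-e_j}\le C2^{-Jr}$.
\end{proof}

\begin{proposition}\label{assembly}
Let $\lambda=2^J$ with $J\ge1$. Suppose that, for $0\le j\le J$, every subset of $\Lambda_j$ can be partitioned into at most $P_j$ boxes of total length at most $Q_j$. Then there is a ternary net $H$ with three hidden layers such that
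\begin{equation}\label{error}
|f(x)-H(x)|\le C\lambda^{-r}(1+\lambda\,\dist(x,S))^{-T},\qquad x\in I^d.
\end{equation}
Its widths satisfy $d_1,d_2\le C\lambda$ and $d_3\le C\sum_j2^{(J-j)/4}P_j$. The number of its nonzero parameters is at most
\begin{equation}\label{count}
C\lambda^2+C\sum_{j=0}^J2^{(J-j)/4}(Q_j+\lambda^\eps P_j).
\end{equation}
\end{proposition}

\begin{proof}
Step 1: the function $H$. Put $A_j=\lceil2m\,2^{\eps(J-j)}\rceil$. Then
\begin{equation}\label{Aj}
e_j\le CA_j,\qquad A_j\le C\lambda^\eps,\qquad A_j^{3d+5}\le C2^{(J-j)/4}.
\end{equation}
Partition each $\Gamma_{j,e}^\pm$ into boxes as assumed, and split every box according to the residues of its coordinates modulo $8A_j$. Over all $e$ and both signs, level $j$ now has at most $CA_j^{d+1}P_j$ boxes, of total length at most $CA_j^{d+1}Q_j$. Apply Proposition \ref{box} to each of them, with $A=A_j$, $\zeta=\pm C_02^{-jr-e}$ and $t=2^jy$. Let $H_0$ be the sum of the resulting functions over all levels.

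The number $d_3$ of terms $\pm\sigma(X+b)$ in $H_0$ is at most $C\sum_jA_j^{3d+4}P_j$. This gives the stated bound on $d_3$. It also gives $d_3\le C\lambda^d$, since a partition has at most $|\Lambda_j|\le C2^{jd}$ boxes. Replace each bias $b$ by its approximation from Lemma \ref{constants} with $K=d+r+T$, and call the result $H$. As $\sigma'$ is bounded,
\begin{equation}\label{rounding}
|H-H_0|\le C\lambda^{-r-T}.
\end{equation}

Step 2: the layers. The first layer consists of $O(\lambda)$ copies of each of $\sigma(x_1),\dots,\sigma(x_d)$ and $\sigma(b_*)$. For $0\le j\le J$, $1\le i\le d$ and each integer $l$ with $|l|\le C2^j+3A_j$, the second layer contains $A_j$ copies of
\[
\sigma(\beta(2^jy_i-l))=\sigma\bigl(2^j\sigma(x_i)-l\beta\bigr).
\]
Such a neuron is computed exactly by joining it, with weights $\pm1$, to $2^j$ copies of $\sigma(x_i)$ and $|l|$ copies of $\sigma(b_*)$. The second layer also contains $O(\lambda^\eps)$ copies of each constant $\sigma(l\beta)$ with $0\le l\le C\lambda^\eps$, computed in the same way. Hence
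\[
d_2\le C\sum_jA_j(2^j+A_j)+C\lambda^{2\eps}\le C\lambda,
\]
and the first two layers have $O(\lambda^2)$ parameters.

The third layer has one neuron for each term of $H$, with output weight $\pm1$. An integer coefficient $z$ in its input is realized by joining it to $|z|$ copies of the relevant neuron of the second layer. A neuron belonging to a box $R$ of level $j$ thus has at most $4A_j\,\mathrm{len}(R)+C\lambda^\eps$ nonzero incoming weights. Summing over the neurons and using \eqref{Aj} gives \eqref{count}.

Step 3: the error. Let $y\in Y$ and $\Delta=\dist(y,S')$. For $\nu\in\Lambda_j$ the support of $\Phi_{j,\nu}$ meets $S'$, so
\[
1+\lambda\Delta\le2^{J-j}(1+2^j\Delta)\le C2^{J-j}A_j\prod_i\bigl(1+|2^jy_i-\nu_i|/A_j\bigr).
\]
Since $q-T\ge2$ and $\sum_{l\in\Z}(1+|t-l|/A_j)^{-2}\le CA_j$, it follows that
\[
\sum_{\nu\in\Lambda_j}\Omega_{A_j}(2^jy-\nu)\le CA_j^{T+d}\,2^{(J-j)T}(1+\lambda\Delta)^{-T}.
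\]
The boxes coming from one set $\Gamma_{j,e}^\pm$ are disjoint. By \eqref{boxerror} and \eqref{choices},
\begin{align*}
(1+\lambda\Delta)^T|H_0-F_J|
&\le C\sum_{j,e}2^{-jr-e}A_j^{T+d-q}\,2^{(J-j)T}\\
&\le C\sum_j2^{-jr}2^{-(J-j)(r+1)}\le C\lambda^{-r}.
\end{align*}
We have $1+\lambda\Delta\le C\lambda$, and $\Delta$ is comparable to $\dist(x,S)$. Now \eqref{error} follows from Lemma \ref{digits} and \eqref{rounding}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Step 1: the upper bound in (i). Partition a subset of $\Lambda_j$ according to $(\nu_2,\dots,\nu_d)$. The parts are boxes, so we may take $P_j=C2^{j(d-1)}$. For $d\ge2$, Proposition \ref{assembly} gives widths $O(\lambda)$, $O(\lambda)$ and $O(\lambda^{d-1})$, and thus at most $C\lambda^d$ parameters in total. Take the largest $\lambda=2^J$ with $C\lambda^d\le n$. If no $J\ge1$ qualifies, then $n$ is bounded and $H=0$ suffices.

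Step 2: the upper bound in (ii). Let $\ell=\lceil J/8\rceil$ and divide $\Z$ into intervals of $\ell$ consecutive integers. Let $\Gamma\subset\Lambda_j$. For each $(\nu_2,\dots,\nu_{d-1})$, each interval $W$ and each nonempty $E\subset W$, put
\[
E'=\bigl\{\nu_1:\ \{\nu_d\in W:(\nu_1,\dots,\nu_d)\in\Gamma\}=E\bigr\}.
\]
The nonempty sets $E'\times\{\nu_2\}\times\dots\times\{\nu_{d-1}\}\times E$ are boxes that partition $\Gamma$. Let $K_j$ be the number of segments $\{\nu_1\}\times\dots\times\{\nu_{d-1}\}\times W$ that meet $\Lambda_j$. Each segment contributes one element to at most one of the sets $E'$. Since $2^\ell\le2\lambda^{1/8}$, we may take
\[
P_j=C2^{j(d-1)}\lambda^{1/8},\qquad Q_j=K_j+(d+\ell)P_j.
\]
The set $\Lambda_j$ is covered by $s$ cubes of side $C(2^j/N+1)$. Treating the cases $2^j/N\ge\ell$ and $2^j/N<\ell$ separately, we find
\begin{equation}\label{Kj}
K_j\le Cs\Bigl(\frac{2^j}N+1\Bigr)^{d-1}\Bigl(\frac{2^j}{N\ell}+1\Bigr)
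\le C\Bigl(\frac{\rho\,2^{jd}}{\ell}+s\ell^{d-1}\Bigr).
\end{equation}
Insert these bounds into \eqref{count}. We have $\eps<1/8$, $\ell\le C\lambda^\eps$, $\ell^{d-1}\le C\lambda^{1/4}$ and, as $d\ge3$, $\lambda^2\le\lambda^{d-3/4}$. The number of nonzero parameters is therefore at most $C\mathcal N(\lambda)$, where
\begin{equation}\label{finalcount}
\mathcal N(\lambda)=\frac{\rho\lambda^d}{\log\lambda}+s\lambda^{1/2}+\lambda^{d-3/4}.
\end{equation}
For $N=s=1$ this is $O(\lambda^d/\log\lambda)$. Choosing $\lambda=2^J$ as large as the budget $n$ permits gives $\lambda\ge c(n\log n)^{1/d}$. Bounded $n$ are again covered by $H=0$.

Step 3: the lower bounds. Let $\lambda$ now be any positive multiple of $N$. Divide $S$ into $M=\rho\lambda^d$ cubes of side $1/\lambda$, with centres $x^1,\dots,x^M$. Take a smooth $\chi$ supported in $(-1/2,1/2)^d$ with $\chi(0)=1$. For $\eta=c\lambda^{-r}$ with $c$ small, all the functions $\eta\sum_i\pm\chi(\lambda(x-x^i))$ lie in $\Lip(N,s,r,c_0)$. This gives the following principle.

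\begin{quote}
$(*)$ Suppose that $\mathcal E(\Lip(N,s,r,c_0),\mathcal H)<\eta/2$ and that every member of $\mathcal H$ is within $\eta/2$ of a member of $\mathcal G$. Then $\mathcal G$ realizes all $2^M$ patterns of strict signs at $x^1,\dots,x^M$.
\end{quote}

The class $\mathcal T_n^{\rm all}$ has at most $n^33^n$ members. Taking $N=s=1$ and $\lambda=\lceil C_1n^{1/d}\rceil$ with $C_1$ large proves the lower bound in (i).

In a net from $\mathcal H_{L,n,n^\theta}$, delete the neurons with no nonzero outgoing weight. At most $n$ neurons remain, so the nonzero parameters occupy at most $n$ of $Cn^2$ positions. Since $\sigma$ and $\sigma'$ are bounded, induction over the layers shows that changing each parameter by at most $h\le1$ changes the output by at most $n^Ch$. Rounding the nonzero parameters therefore gives a set $\mathcal G$ as in $(*)$ with $\log|\mathcal G|\le Cn\log(n\lambda)$. Consequently, for a constant $C_2$,
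\begin{equation}\label{entropy}
\rho\lambda^d>C_2n\log(n\lambda)\ \Longrightarrow\ 
\mathcal E(\Lip(N,s,r,c_0),\mathcal H_{L,n,n^\theta})\ge c\lambda^{-r}.
\end{equation}
Take $N=s=1$ and $\lambda=\lceil C_1(n\log n)^{1/d}\rceil$ with $C_1$ large. This proves the first inequality in (ii). The middle one holds because $\mathcal T_n\subset\mathcal H_{L,n,n^\theta}$.
\end{proof}

\subsection{Proof of Theorem \ref{sparse}}

\begin{proof}
First let $n\ge\max\{N,1/\rho\}^{2d}$. Then $\lambda_n\ge n^{1/d}\ge\max\{N^2,\rho^{-2}\}$, and so
\[
s\lambda_n^{1/2}\le\rho\lambda_n^{(d+1)/2},\qquad\lambda_n^{d-3/4}\le\rho\lambda_n^{d-1/4}.
\]
By \eqref{finalcount}, $\mathcal N(\lambda_n)\le C\rho\lambda_n^d/\log\lambda_n\le Cn$. Moreover,
\[
\mathcal N(\lambda)\le C(\lambda/\lambda_n)^{1/2}\mathcal N(\lambda_n),\qquad2\le\lambda\le\lambda_n.
\]
Hence there is a constant $c_1\in(0,1)$ such that the net in Step 2 of the preceding proof belongs to $\mathcal T_n$ whenever $2\le2^J\le c_1\lambda_n$. For the largest such $J$, \eqref{error} gives \eqref{pointwise}. If there is no such $J$, then $\lambda_n$ is bounded and $H=0$ suffices.

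For the remaining $n$, observe that \eqref{Kj} always holds with $N,s,\rho$ replaced by $1$. The same argument then applies with $\lambda_n=(n\log n)^{1/d}$.

For the lower bound, let $\lambda$ be the least multiple of $N$ that is at least $C_1\lambda_n$, where $C_1\ge1$. Then $\lambda\le2C_1\lambda_n$ and $\rho\lambda^d\ge C_1^dn\log n$. Since $1/\rho\le n$, we also have $\log(n\lambda)\le C\log n+\log(2C_1)$. For a large constant $C_1$, \eqref{entropy} applies.
\end{proof}

\subsection{Proof of Proposition \ref{necessary}}

By monotonicity we may assume that $n$ is large. As above, each net has at most $n$ neurons. In this subsection $\eps>0$ denotes a new number, small in terms of $\delta$, $r$ and $d$. The \emph{fan-in} of a neuron is its number of nonzero incoming weights.

\begin{proof}[Proof of (i)]
Put
\[
\lambda=\bigl\lceil(n^{1+(d+3)\eps}B^{d+2})^{1/(d+1)}\bigr\rceil,\qquad M=\lambda^d,\qquad D=\lambda n^{-2\eps}B^{-2}.
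\]
Call a neuron of the second layer light if its fan-in is at most $D$, and heavy otherwise. Split the output accordingly. Note that $\lambda\le n^C$, and let $p$ be a sufficiently large fixed integer.

The input $u$ of a light neuron is constant if $D<1$. Otherwise
\[
|\partial^\alpha u|\le CDB^{1+|\alpha|}\le C(DB^2)^{|\alpha|},\qquad1\le|\alpha|\le p.
\]
So the derivatives of order $p$ of the light part are at most $CnB(\lambda n^{-2\eps})^p$. A net with one hidden layer obeys the same bound, since $B\le\lambda n^{-2\eps}$, and we regard it as entirely light. Apply Taylor's formula on a grid of $\lceil\lambda n^{-\eps}\rceil^d$ cubes. The light part is then within $Cn^{2-\eps p}=o(\lambda^{-r})$ of a fixed linear space $\mathcal V$ of piecewise polynomials, with $\dim\mathcal V\le M/4$.

There are at most $n/D$ heavy neurons. Their inputs have derivatives of order $p$ bounded by $CnB^{1+p}$. Replace each input by its Taylor polynomials on a grid of $\lceil Bn^\eps\rceil^d$ cubes. Then round the Taylor coefficients and the output weights to $O(\log n)$ bits. This changes the heavy part by $O(n^{4-\eps p})=o(\lambda^{-r})$. The result lies in a fixed finite set $\mathcal G_0$ with
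\[
\log|\mathcal G_0|\le C\frac nD(Bn^\eps)^d\log n\le CMn^{-\eps}\log n=o(M).
\]
A family of $M$ hyperplanes divides a space of dimension at most $M/4$ into at most $\sum_{i\le M/4}\binom Mi\le2^{0.82M}$ open cells. Hence $\mathcal G_0+\mathcal V$ realizes fewer than $2^M$ strict sign patterns on $M$ points. By $(*)$ with $N=s=1$, the error is at least $c\lambda^{-r}$, which proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
All polynomials in this proof have degree bounded independently of $n$. Call an error negligible if it is $O(n^{-r-3})$. Negligible changes in the outputs of the neurons of one layer change the net by $O(n^{-r})$.

Call a polynomial $u$ \emph{tame} on an interval $Q$ if $|u|\ge n^\eps$ throughout $Q$ or $|u|\le2n^\eps$ throughout $Q$. We need three facts.
\begin{itemize}
\item[(a)] If $u$ has oscillation at most $n^\eps$ on $Q$, it is tame on $Q$.
\item[(b)] In any partition into intervals, $u$ is tame on all but $O(1)$ of them. Indeed, for nonconstant $u$ the equation $|u|=n^\eps$ has $O(1)$ solutions.
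\item[(c)] If $u$ is tame on $Q$, then on each subinterval of length $n^{-2\eps}|Q|$ the function $\sigma(u)$ is a polynomial up to a negligible error. When $|u|\ge n^\eps$, this follows from rapid decay of $\sigma'$. When $|u|\le2n^\eps$, Markov's inequality gives $|(\sigma\circ u)^{(p)}|\le C_p(n^\eps/|Q|)^p$, and Taylor's formula applies with $p$ large.
\end{itemize}

On $[0,n^{-\eps}]$, replace the neurons of the first layer by Taylor polynomials, with negligible error. The inputs of the second layer become polynomials, with derivatives bounded by $C$ times the fan-in. Each output of the second layer has total variation $O(1)$, since $\sigma$ is bounded and monotone. The total variations of the inputs of the third layer therefore sum to $O(n)$.

Divide the interval into $\lceil n^{1/2+\eps}\rceil$ equal parts. By (a), the inputs of the second layer with fan-in at most $n^{1/2}$ are tame on every part. There are at most $n^{1/2}$ others, and by (b) they are all tame outside $O(n^{1/2})$ parts. By averaging over the remaining parts, we find one on which all inputs of the second layer are tame and the oscillations of the inputs of the third layer sum to $O(n^{1/2})$. Pass to a subinterval as in (c), and replace the outputs of the second layer by polynomials. The inputs of the third layer are now polynomials, and their oscillations still sum to $O(n^{1/2})$.

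Divide this subinterval into $\lceil n^{1/4+\eps}\rceil$ equal parts. Inputs with oscillation at most $n^{1/4}$ are tame on every part, by Markov's inequality and (a). There are $O(n^{1/4})$ others, so by (b) all inputs are tame on some part. Apply (c) once more. We conclude that the net is within $O(n^{-r})$ of a polynomial of some bounded degree $p$ on an interval of length at least $cn^{-3/4-7\eps}$. For a net with fewer hidden layers, the argument stops earlier with the same conclusion.

Finally let $f(x)=c_1\lambda^{-r}\sin(\lambda x)$ with $\lambda=C_1n^{3/4+7\eps}$. For small $c_1$ we have $f\in\Lip(r,c_0)$. For large $C_1$, every interval of the above length contains $p+2$ alternating extrema of $f$. On such an interval, $f$ is at distance $c_1\lambda^{-r}$ from the polynomials of degree at most $p$. Since $n^{-r}=o(\lambda^{-r})$, this proves (ii).
\end{proof}

\end{document}
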